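# The curse of dimensionality for empirical Wasserstein medians and barycenters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical barycenter of $n$ independent random measures is the standard estimator of their population Wasserstein barycenter. Without regularity assumptions, bounds on its excess risk have exponents of order $1/d$, whereas stochastic mirror descent attains $n^{-1/2}$ up to a logarithm. We show that the estimator can really be this slow, and we determine the exponent. For $d\ge3$, we construct one population of measures on $[0,1]^d$ for which, almost surely, every empirical $W_1$ median has excess risk $n^{-1/d+o(1)}$. For the cost $W_p^p$ with $1<p\le2$ and $d\ge2p$, the same holds with $n^{-p/d+o(1)}$ on a suitable non-convex compact subset of the cube. No population has a smaller exponent. On a fixed support of $N$ points, sample average approximation can need $N^{1-\varepsilon}$ times more observations than stochastic approximation, for every $\varepsilon>0$. The proof makes optimal transport plans decode an error-correcting code.

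## 1 Introduction

Suppose that each observation in a data set is a probability measure, such as an image or a word histogram, and that we want one measure to represent the population. The observations belong to the space $\mathcal P(\mathcal X)$ of probability measures on a compact set $\mathcal X\subset[0,1]^d$. For $p\ge1$, we compare them through the transport cost
$$T(\mu,\rho)=W_p^p(\mu,\rho)=\min_{\gamma}\int|y-u|^p\,d\gamma(y,u),$$
where $\gamma$ ranges over the couplings of $\mu$ and $\rho$. A *barycenter* of a law $P$ on $\mathcal P(\mathcal X)$ is a solution of
$$\min_{\mu\in\mathcal P(\mathcal X)}F(\mu),\qquad F(\mu)=\mathbb E_{\rho\sim P}\,T(\mu,\rho).\tag{1}$$
The case $p=2$ goes back to Agueh and Carlier (2011). For $p=1$, solutions are called *Wasserstein medians* (Carlier, Chenchene and Eichinger, 2024). A finite $\mathcal X$ gives the fixed-support problem common in machine learning (Cuturi and Doucet, 2014).

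**Empirical barycenters.** Given independent observations $\rho_1,\dots,\rho_n\sim P$, an *empirical barycenter* $\hat\mu_n$ is any minimizer over $\mathcal P(\mathcal X)$ of
$$F_n(\mu)=\frac1n\sum_{i=1}^nT(\mu,\rho_i).$$
This is the sample average approximation of (1). We evaluate it by its *excess risk* $\mathcal E(\hat\mu_n)=F(\hat\mu_n)-\min F$.

**A benchmark.** If $\mathcal X$ has $N$ points, (1) is a convex problem on a simplex. Its stochastic subgradients are Kantorovich potentials, which can be taken bounded by $d^{p/2}$. Entropic mirror descent with averaging therefore has expected excess risk $O(\sqrt{\log N/n})$ (Nemirovski et al., 2009). Running it on an $n^{-1/2}$-net gives $O(\sqrt{\log n/n})$ for every $\mathcal X$. So the dimension need not enter the exponent. We ask whether the empirical barycenter shares this property.

**Transport plans as decoders.** To show that it does not, we store a binary codeword in the measure $\mu$. Each bit selects one diagonal of a small square, and there are about $n$ squares of side about $n^{-1/d}$. For each message bit we build a data measure whose transport cost rises by about $n^{-p/d}$ when that bit equals one. The population thus prefers the zero message. An arbitrarily small bias then makes the empirical barycenter set to one every bit that the sample has not tested.

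**Related works.** Le Gouic and Loubes (2017) proved that empirical barycenters are consistent. Ahidar-Coutrix, Le Gouic and Paris (2020) obtained rates from metric entropy and a variance inequality, with exponents of order $1/d$ in Wasserstein space. Later works remove this curse of dimensionality for $p=2$ by adding assumptions. Le Gouic et al. (2023) obtain a parametric rate when the optimal maps are sufficiently well conditioned. Carlier, Delalande and Mérigot (2024) obtain $n^{-1/30}$ in $W_2$ under density bounds and geometric conditions on the supports.

For a fixed support, Dvinskikh (2020, 2021) compares stochastic approximation with sample average approximation. She notes that the general bound for the latter is larger by a factor $N$, and removes this factor by regularization. To our knowledge, neither the exponent $1/d$ nor the factor $N$ was known to be necessary. Heinemann, Munk and Zemel (2022) and Portales, Pauwels and Cazelles (2025) study a different error, caused by sampling points from each measure. Here every $\rho_i$ is observed exactly.

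Empirical minimizers are known to overfit for specially designed convex losses (Shalev-Shwartz et al., 2009; Feldman, 2016; see Carmon, Livni and Yehudayoff, 2024, for upper bounds). From these works we take the idea of a bad minimizer that exploits unobserved data points and is selected by a small bias. Their losses are not transport costs. Our code is the lifted parity-check code (see Guo, Kopparty and Sudan, 2013). The simulation of circuits by flows goes back to Goldschlager, Shaw and Staples (1982). Our squares adapt the familiar example of two-point measures with several barycenters (Carlier, Delalande and Mérigot, 2024, Figure 1).

**Contributions and outline.**

1. We prove a lower bound $n^{-p/d-o(1)}$ for one fixed population. It holds almost surely, for all large $n$, and for every empirical barycenter. For $p=1$, the set $\mathcal X$ is the whole cube.
2. We show that this exponent is exact for $1\le p\le2$ and $d\ge\max(3,2p)$.
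3. We show that the factor $N$ in the fixed-support problem is necessary up to $N^\varepsilon$, even for the squared Euclidean cost.

Section 2 states these results, Section 3 describes the construction, and Section 4 discusses its limits. The proofs are in the appendices.

**General notations.** We write $|\cdot|$ for the Euclidean norm and $e_1,\dots,e_d$ for the standard basis. The cost $T$ is defined in the same way for any two finite measures of equal mass. Constants denoted by $C$ may change from line to line. They may depend on $d$, $p$ and the code parameters $q,m$, but not on the sample size or on the depth $t$ introduced below.

## 2 The empirical barycenter and its rate

### 2.1 Lower bounds

**Theorem 1.** *Let $d\ge3$ and $p\ge1$. There exist a compact set $\mathcal X\subset[0,1]^d$, a law $P$ on $\mathcal P(\mathcal X)$ and a sequence $\varepsilon_n\to0$ such that, almost surely, for all large $n$, every empirical barycenter satisfies*
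$$\mathcal E(\hat\mu_n)\ge n^{-p/d-\varepsilon_n}.$$
*For $p=1$, one can take $\mathcal X=[0,1]^d$.*

Since $F$ is Lipschitz for $W_1$, the same bound holds, up to a constant, for the $W_1$ distance from $\hat\mu_n$ to every population barycenter. Theorem 1 is obtained by combining the following finite instances.

**Theorem 2.** *Let $d\ge3$, $p\ge1$ and $\varepsilon>0$. For every large $n_0$, there exist a set $\mathcal X_0\subset[0,1]^d$ of at most $n_0^{1+\varepsilon}$ points and a finitely supported law $P$ on $\mathcal P(\mathcal X_0)$ with the following property. Take $\mathcal X=\mathcal X_0$; if $p=1$, one may also take $\mathcal X=[0,1]^d$. For each $n\in[n_0,2n_0]$, with probability at least $1-n^{-2}$, the empirical barycenter is unique and $\mathcal E(\hat\mu_n)\ge n^{-p/d-\varepsilon}$.*

**Remark.** For medians on the cube, the atoms in Theorem 2 are not essential. Replace each data measure by one with a smooth positive density, within $W_1$ distance $\eta$. This changes $F$ and $F_n$ uniformly by at most $\eta$. By compactness, all new minimizers approach the old unique minimizer as $\eta\to0$. There are finitely many possible samples, so for small $\eta$ every empirical median keeps at least half of the stated excess risk.

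### 2.2 A matching upper bound

The next bound follows from classical entropy estimates.

**Proposition 3.** *Let $1\le p\le2$ and $\alpha=\min(1/2,p/d)$. For every $\mathcal X$, $P$ and $\varepsilon>0$, almost surely, for all large $n$, every empirical barycenter satisfies $\mathcal E(\hat\mu_n)\le n^{-\alpha+\varepsilon}$.*

For $1\le p\le2$ and $d\ge\max(3,2p)$, the population of Theorem 1 therefore satisfies
$$\lim_{n\to\infty}\frac{\log\mathcal E(\hat\mu_n)}{\log n}=-\frac pd\qquad\text{almost surely},$$
for any choice of minimizers.

### 2.3 Barycenters with a fixed support

**Corollary 4.** *Let $p\ge1$, $0<\varepsilon<1$ and $d\ge\max(3,2p/\varepsilon)$. For every large $N$, there is a problem (1) on at most $N$ points of $[0,1]^d$ for which the empirical barycenter of $\lceil N^{1-\varepsilon}\rceil$ observations is unique and has excess risk at least $N^{-\varepsilon}$, with probability tending to one.*

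This is Theorem 2 with $\varepsilon/2$ and $n_0=\lceil N^{1-\varepsilon}\rceil$. Mirror descent reaches expected excess risk $N^{-\varepsilon}/2$ with $O(N^{2\varepsilon}\log N)$ observations. The ratio between the two sample sizes is $N^{1-3\varepsilon}$, up to a logarithm.

## 3 New results on codes and transport costs

### 3.1 Decoding by flows

**The code.** Let $q\ge4$ be a power of two and $m\ge2$. Set $Z=\mathbb F_q^m$ and $M=q^m$. Let $\mathcal C\subset\mathbb F_2^Z$ consist of the vectors that sum to zero on every affine line, and let $k=\dim\mathcal C$. This linear system has the same rank over $\mathbb F_2$ and over $\mathbb F_q$. Over $\mathbb F_q$, every polynomial of degree at most $q-2$ solves it, because $\sum_{u\in\mathbb F_q}u^i=0$ for $0\le i\le q-2$. Hence
$$M>k\ge\binom{m+q-2}{m}\ge\frac{(q-1)^m}{m!}.\tag{2}$$
Choose $I\subset Z$ such that restriction is a bijection from $\mathcal C$ to $\mathbb F_2^I$.

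Fix $t\ge1$. A *codeword* is an element $c\in\{0,1\}^{Z^t}$ of the tensor power $\mathcal C^{\otimes t}$. Thus fixing all letters but one gives an element of $\mathcal C$. Every binary vector on $I^t$ extends to exactly one codeword.

**The network.** Each word $w$ over $Z$ of length at most $t$ has three *terminals* $w^0,w^1,w^\bot$ and a set of arcs called its *cell*.

- A leaf $v\in Z^t$ has four sources $A_0(v),\dots,A_3(v)$. Its cell has the arcs $A_0(v)\to v^0$, $A_1(v)\to v^1$, $A_2(v)\to v^\bot$ and $A_3(v)\to v^\bot$.
- A shorter word $w$ has $6M$ private nodes. Its cell has every arc that starts at a private node or a terminal of a child $wz$, and ends at another private node or a terminal of $w$.

The sink is $\emptyset^\bot$. A vector $x\in[0,1]^{Z^t}$ defines a supply $s_x$, equal to $1-x_v$ at $A_0(v),A_2(v)$ and to $x_v$ at $A_1(v),A_3(v)$. The total supply is $2M^t$.

A *test* is an assignment $\kappa$ of capacities in $[0,\infty]$ to the arcs. Let $\Delta_\kappa(x)$ be the amount of supply that cannot be routed to the sink. By the max-flow min-cut theorem,
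$$\Delta_\kappa(x)=\max_{U\not\ni\emptyset^\bot}\big\{s_x(U)-\kappa(\text{arcs leaving }U)\big\}.\tag{3}$$
We say that $x$ *passes* $\kappa$ if $\Delta_\kappa(x)=0$.

**Proposition 5.** *There are tests $\kappa_a$ for $a\in I^t$, at most $Ck^t$ further tests called checks, and a test $\kappa_\circ$, such that the following hold for every codeword $c$ and every $x\in[0,1]^{Z^t}$.*

1. *If $c_a=0$, then $c$ passes $\kappa_a$. If $c_a=1$, then $\Delta_{\kappa_a}(c)\ge(M/q^2)^t$.*
2. *If $x$ passes $\kappa_a$, then $x_a=0$.*
3. *The codeword $c$ passes all checks. If $x$ passes all checks and agrees with $c$ on $I^t$, then $x=c$.*
4. *The vector $x$ passes $\kappa_\circ$.*

### 3.2 From flows to Euclidean transport

We draw the network in the cube with straight arcs. Its nodes are then called *sites*, and the midpoints of its arcs are called *ports*. Let $Y$ be the set of sites and $r(y)=\operatorname{dist}(y,Y)$.

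**Proposition 6.** *Let $d\ge3$. Without changing any $\Delta_\kappa(x)$, the network can be replaced by one drawn in $[0,1]^d$, in which no arc enters a source and exactly one arc leaves each source. For some $h\ge C^{-1}(5M^{1/d})^{-t}$, it has the following properties.*

1. *There are at most $CM^t$ arcs. All tests satisfy $\kappa_e\le\bar\kappa_e$, for fixed numbers with $\sum_e\bar\kappa_e\le CtM^t$.*
2. *The sources $A_0(v),\dots,A_3(v)$ are the consecutive corners of a square of side $h$. Each corner is at distance at least $30h$ from every site outside its square. Distinct sites are at distance at least $h$.*
3. *If $u$ is the port of an arc, then $r(u)$ is half the length of that arc and $r(u)\ge30h$. Every other port, and every site except the two ends of the arc, is at distance at least $r(u)+h/2$ from $u$.*

Define
$$B=\sum_e\bar\kappa_e\,\delta_{\operatorname{head}(e)},\qquad\mu_x=B+s_x,\qquad\rho_\kappa=B+2M^t\delta_{\emptyset^\bot}+\sum_e\kappa_e\big(\delta_{\operatorname{port}(e)}-\delta_{\operatorname{head}(e)}\big).$$
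The measures $\mu_x$ and $\rho_\kappa$ are nonnegative and have a common mass $\mathfrak m\le CtM^t$. We normalize them only at the end.

**Proposition 7.** *For every test $\kappa$ and every $x$,*
$$T(\mu_x,\rho_\kappa)-\int r^p\,d\rho_\kappa\ \ge\ (h/2)^p\,\Delta_\kappa(x).$$
*The left-hand side is zero if $x$ passes $\kappa$.*

### 3.3 Selecting the minimizer

Two more kinds of data measures are needed. The four *anchors*
$$\alpha_i=B+\sum_{v\in Z^t}\big(\delta_{A_i(v)}+\delta_{A_{i+1}(v)}\big),\qquad i\in\mathbb Z/4\mathbb Z,$$
will force the barycenter to have the form $\mu_x$.

A last measure breaks ties. Let $\mathcal A=\{A_0(v):v\in I^t\}$. On each arc leaving $\mathcal A$, move the port by a small distance $\delta>0$ toward the head. Let $\rho_\star$ be the image of $\rho_{\kappa_\circ}$ under these moves. Let $\mathcal X_0$ consist of the sites, the ports and the moved ports. As in Theorem 2, either $\mathcal X=\mathcal X_0$, or $p=1$ and $\mathcal X=[0,1]^d$.

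**Proposition 8.** *Let $S\subset I^t$, and let $c$ be the codeword equal to $0$ on $S$ and to $1$ on $I^t\setminus S$. Give positive weights $\lambda_\rho$, summing to one, to the anchors, to $\rho_\star$, to the measures of all checks, and to $\rho_{\kappa_a}$ for $a\in S$. Suppose that the anchor weights satisfy $|\lambda_i-1/4|\le10^{-3}$. Then, for all sufficiently small $\delta$, the measure $\mu_c$ is the unique minimizer of*
$$\Phi(\mu)=\sum_\rho\lambda_\rho\,T(\mu,\rho)$$
*among the measures of mass $\mathfrak m$ on $\mathcal X$.*

## 4 Conclusion and perspectives

The empirical Wasserstein median on the cube has worst-case excess risk $n^{-1/d+o(1)}$ for $d\ge3$. On general compact sets, the empirical quadratic barycenter has worst-case excess risk $n^{-2/d+o(1)}$ for $d\ge4$. Whenever $d>2p$, exact empirical minimization can be polynomially worse than one pass of mirror descent.

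Two cases remain outside these results. For $p>1$, our set $\mathcal X$ is not convex, and the proof uses this: on a convex set, mass at a site could profit from moving slightly toward a port. We do not determine the rate for $p>1$ on the full cube. For $p>2$, Theorem 1 holds, but we do not claim that its exponent is sharp.

## Appendix A. Proofs for Section 3

### A.1 Proof of Proposition 5

In every test, the arcs $(wz)^\bot\to w^\bot$ have infinite capacity. Flow that reaches any $w^\bot$ therefore reaches the sink. The four arcs of each leaf have capacity one unless stated otherwise. Arcs that are not mentioned have capacity zero.

The test $\kappa_\circ$ joins $v^0$ and $v^1$ to $w^\bot$ with infinite capacity, for each leaf $v=wz$. This gives Point 4.

*Gates.* A pair of nodes $(u^0,u^1)$ *carries the bit $b$ with strength $\gamma$* if $u^b$ receives flow $\gamma$ and $u^{1-b}$ receives none. We use two gates inside the cell of $w$. Each has an output pair $(o^0,o^1)$, and all its arcs have capacity $\gamma/2$.

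- The halving gate has one input pair and the arcs $u^b\to o^b$ and $u^b\to w^\bot$, for $b\in\{0,1\}$.
- The parity gate has two input pairs $u,\tilde u$ and four nodes $g_{bb'}$. Its arcs are $u^b\to g_{bb'}$, $\tilde u^{b'}\to g_{bb'}$, $g_{bb'}\to o^{b\oplus b'}$ and $g_{bb'}\to w^\bot$.

Suppose that the inputs carry bits with strength $\gamma$. Let every node that receives $\gamma$ saturate its two outgoing arcs. Let every $g_{bb'}$ that receives only $\gamma/2$ send it to $w^\bot$. The output then carries the parity of the input bits with strength $\gamma/2$.

*The tests $\kappa_a$.* Write $a=a_1\cdots a_t$ and set
$$\Lambda=\frac{M-1}{q(q-1)}\ge\frac M{q^2}.$$
We choose capacities, independent of $c$, and a flow for the supply $s_c$ with the following property. For each word $w$ of length $j$, the pair $(w^0,w^1)$ carries the bit $c_{wa_{j+1}\cdots a_t}$ with strength $\Lambda^{t-j}$.

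This holds at the leaves. Suppose that it holds for the children of $w$, with strength $\gamma$. Their bits, indexed by $z\in Z$, form an element of $\mathcal C$, and we need its coordinate $a_{j+1}$. The lines through $a_{j+1}$ partition the other points of $Z$ into $(M-1)/(q-1)$ groups of size $q-1$. The parity of each group is the required bit.

In each group, pass one input through a halving gate and pair the others through parity gates. Combine the resulting $q/2$ bits by a complete binary tree of parity gates. The output has strength $\gamma/q$. Use $(w^0,w^1)$ as the output pair of every group, which gives total strength $\Lambda\gamma$. Join the terminals $0$ and $1$ of the unused child $wa_{j+1}$ to $w^\bot$ with capacity $\gamma$.

In the root cell, use two private nodes $o^0,o^1$ in place of $\emptyset^0,\emptyset^1$. Join each to the sink with capacity $\Lambda^t$. No cell uses more than $6M$ private nodes, and our flow routes the whole supply.

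Let $U$ consist of the sources $A_{c_v}(v)$, the node of each pair that receives flow, and the nodes $g_{bb'}$ that receive flow from both inputs. No flow enters $U$ from outside, and every arc leaving $U$ is saturated. Thus $s_c(U)$ equals the capacity leaving $U$.

Define $\kappa_a$ by lowering to zero the capacities of $o^1\to\emptyset^\bot$ and of $A_1(a)\to a^1$. If $c_a=0$, our flow uses neither arc, so $c$ passes. If $c_a=1$, the first arc leaves $U$, and (3) gives $\Delta_{\kappa_a}(c)\ge\Lambda^t$. This proves Point 1. The second arc is the only way out of $A_1(a)$, which proves Point 2.

*The checks.* A check is indexed by $j\in\{1,\dots,t\}$, a suffix $s\in I^{t-j}$, a point $z\in Z\setminus I$, and a vector $b\in\{0,1\}^{I\cup\{z\}}$ that does not extend to an element of $\mathcal C$. There are at most $Ck^t$ checks.

For each $w\in Z^{j-1}$, choose one private node of $w$ and join it to $w^\bot$ with capacity $k$. For each $z'\in I\cup\{z\}$, open a path of infinite capacity from $(wz's)^{b_{z'}}$ to this node, through the terminals with superscript $b_{z'}$ of the intermediate words. Treat all other leaf terminals as in $\kappa_\circ$. Then $x$ passes exactly when
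$$\sum_{z'\in I\cup\{z\}}\big(1-|x_{wz's}-b_{z'}|\big)\le k\qquad\text{for all }w\in Z^{j-1}.\tag{4}$$
A codeword satisfies (4), since one of the $k+1$ terms vanishes.

Now let $x$ pass all checks and agree with $c$ on $Z^{j-1}\times I^{t-j+1}$. Given $w$, $z$ and $s$, take $b_{z'}=c_{wz's}$ for $z'\in I$, and $b_z=1-c_{wzs}$. Then (4) forces $x_{wzs}=c_{wzs}$. So $x$ agrees with $c$ on $Z^j\times I^{t-j}$. Induction on $j$ proves Point 3. ∎

### A.2 Proof of Proposition 6

*Step 1: bounded degrees.* Replace each node other than a source by a directed path of infinite capacity. Its first vertices receive the incoming arcs, one each. Its last vertices emit the outgoing arcs, one each. A middle vertex lies between the two parts and keeps the name of the node. For a terminal, the first part belongs to its own cell and the second to its parent's cell. Within a cell, terminals now have degree one and all other vertices have degree at most three.

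Neither this operation nor the subdivision of an arc changes the maximum flow. A maximum flow can be taken to be a sum of simple paths, and the paths meeting a cell start at leaves below it. We may therefore truncate all capacities at $\bar\kappa_e=2M^{t-j}$ in the cell of a word of length $j$.

*Step 2: a self-similar drawing.* Let $K=2\lceil M^{1/d}\rceil+1\le5M^{1/d}$. Choose maps $H_z(y)=(b_z+y)/K$, for $z\in Z$, with $b_z\in\mathbb Z^d$, that send $[0,1]^d$ to pairwise disjoint closed cubes inside $(0,1)^d$. Fix three rational points $\tau^0,\tau^1,\tau^\bot$ in the relative interior of one face of $[0,1]^d$.

Draw a non-leaf cell with its own terminals at the points $\tau^b$ and those of child $z$ at the points $H_z(\tau^b)$. Draw everything else in $(0,1)^d$ outside the $M$ small cubes, using non-crossing axis-parallel polygonal paths with rational vertices. This is possible because that region is open and connected, and remains so after the removal of finitely many segments when $d\ge3$. One first attaches short segments to the vertices, and then joins them one arc at a time. Paths necessarily meet the terminals perpendicularly to the faces.

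Draw a leaf cell in $(0,1)^d$ in the same way. For now, merge its four sources into one vertex, whose arcs leave in the directions $e_1,e_2,-e_1,-e_2$.

Choose a multiple $L$ of $K$ such that both drawings have all their vertices in $L^{-1}\mathbb Z^d$. Subdivide all paths into arcs of length $1/L$. Place the cell of $w=z_1\cdots z_j$ by the map $H_{z_1}\circ\dots\circ H_{z_j}$. Its arcs are edges of the lattice $\ell_j\mathbb Z^d$, where $\ell_j=L^{-1}K^{-j}$. There are $M^j$ cells at depth $j$, each with at most $C$ arcs. This proves Point 1.

*Step 3: distances.* Let $u$ be the port of an arc at depth $j$. Let $y$ be another port, or a site that is not an end of this arc. We claim that
$$|y-u|\ge\ell_j/2+\ell_t/5.\tag{5}$$
If $y$ belongs to a cell of depth at most $j$, it is a vertex or an edge midpoint of $\ell_j\mathbb Z^d$. Then $|y-u|\ge\ell_j/\sqrt2$, which gives (5).

Otherwise, $y$ lies in the interior of a cube of depth $j+1$, at distance at least $\ell_t/2$ from its boundary. The vertices of this cube belong to $\ell_j\mathbb Z^d$. If the arc is disjoint from the cube, then $|y-u|\ge\ell_j$. If not, it meets a face perpendicularly from outside, and $|y-u|\ge\ell_j/2+\ell_t/2$. This proves (5).

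Finally, let $\xi=\ell_t/100$. Split each merged vertex $y$ into the sources $y+\xi e_1$, $y+\xi e_2$, $y-\xi e_1$, $y-\xi e_2$, and shorten the four arcs accordingly. These sources form a square of side $h=\sqrt2\,\xi$. Sites and ports move by at most $\xi$, so the margin $20\xi$ in (5) remains at least $18\xi$. Seen from the port of a shortened arc, the three other corners of its square are at least $\xi\ge h/2$ farther than its tail. Every half-length is at least $49\xi\ge30h$, and sites that were distinct remain at least $98\xi$ apart. Points 2 and 3 follow. ∎

### A.3 Proof of Proposition 7

Let $y$ be a site and $u$ a site or port. Call the pair $(y,u)$ *tight* if $u=y$ or if $u$ is the port of an arc incident to $y$. By Proposition 6, a tight pair costs $r(u)^p$. Any other pair costs at least $(r(u)+h/2)^p\ge r(u)^p+(h/2)^p$.

Suppose that a flow $\varphi$ routes all of $s_x$. Send to the port of $e$ a mass $\varphi_e$ from the tail and a mass $\kappa_e-\varphi_e$ from the head. Leave the remaining mass in place. By conservation of flow, this couples $\mu_x$ with $\rho_\kappa$. It uses only tight pairs, so its cost is $\int r^p\,d\rho_\kappa$.

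For the lower bound, let $U$ be a set of sites that excludes the sink. The points that form a tight pair with a site of $U$ have $\rho_\kappa$-mass $B(U)+\kappa(\text{arcs leaving }U)$. On the other hand, $\mu_x(U)=B(U)+s_x(U)$. By (3), every coupling puts mass at least $\Delta_\kappa(x)$ on pairs that are not tight. ∎

### A.4 Proof of Proposition 8

*Step 1: potentials for the anchors.* Define $\iota_i$ on $Y$ to be $-1/2$ at the corners $A_i,A_{i+1}$ of every square, $1/2$ at the other corners, and $0$ elsewhere. Set
$$\beta_i=\frac{1/4-\lambda_{i+1}}{\lambda_i},\qquad\phi_i=h^p(\iota_i+\beta_i\,\iota_{i+1}).$$
Then $|\beta_i|\le0.005$, $|\phi_i|\le h^p$, and
$$\sum_i\lambda_i\phi_i=\frac{h^p}4\sum_i\iota_i=0.\tag{6}$$
Let $Y_i$ be $Y$ without the corners $A_{i+2},A_{i+3}$. It contains the support of $\alpha_i$. Define
$$f_i(y)=\min_{u\in Y_i}\big\{|y-u|^p+\phi_i(u)\big\}.$$
For $y\in Y$, the minimizer is unique. It is $y$ if $y\in Y_i$, it is $A_{i+1}$ if $y=A_{i+2}$, and it is $A_i$ if $y=A_{i+3}$. This follows from Point 2 of Proposition 6 and from $|\beta_i|<\sqrt2-1$. In each case $f_i(y)=\phi_i(y)$.

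We claim that
$$\sum_i\lambda_if_i(y)\ge\frac{r(y)^p}{10}\qquad\text{for all }y\in\mathcal X.\tag{7}$$
On $Y$, both sides vanish by (6). If $y$ is at distance at least $2h$ from every corner, then $f_i(y)\ge r(y)^p/2$ for all $i$. These two cases cover $\mathcal X_0$.

It remains to treat $p=1$ and $y$ within $2h$ of a corner. All four minima are then attained in that corner's square. Rescale so that $h=1$. By cyclic symmetry, assume that the nearest corner is $A_0$, and write $r=|y-A_0|$. The point $u_i$ of $\{A_i,A_{i+1}\}$ nearest to $y$ is given by
$$(u_0,u_1,u_2,u_3)=(A_0,A_1,A_3,A_0).$$
The other point of the pair is farther by at least $\max(0,\sqrt2-1-2r)$, and its value of $\phi_i$ differs by $|\beta_i|$. So $u_i$ is the minimizer when $r\le1/5$. For every $r$, we therefore have
$$f_i(y)\ge|y-u_i|+\phi_i(u_i)-5r|\beta_i|=\phi_i(A_0)+D_i-5r|\beta_i|,$$
where $D_i=|y-u_i|-|A_0-u_i|\in[-r,r]$. The convex function $|\cdot-A_1|+|\cdot-A_3|$ has a gradient of norm $\sqrt2$ at $A_0$. Hence $\sum_iD_i\ge(2-\sqrt2)r$. With (6), this gives
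$$\sum_i\lambda_if_i(y)\ge\Big(\frac{2-\sqrt2}4-0.004-0.025\Big)r\ge\frac r{10}.$$

*Step 2: potentials for the other measures.* The arcs leaving $\mathcal A$ have a common half-length $r_0$. Put $\theta=(r_0+\delta)^p-(r_0-\delta)^p$, which is positive and tends to zero with $\delta$. Let $\pi$ be a measurable map sending each point to a nearest site. For small $\delta$ and all $y\in\mathcal X$, we claim that
$$|y-u|^p\ge r(u)^p-2r(y)^p\qquad\text{for }u\in\mathcal X_0,\tag{8}$$
$$|y-u|^p\ge r(u)^p-2r(y)^p+\theta\,\mathbf 1\{\pi(y)\in\mathcal A\}\qquad\text{for }u\in\operatorname{supp}\rho_\star.\tag{9}$$

First let $y$ be a site. Then $|y-u|\ge r(u)$, so only (9) with $y\in\mathcal A$ needs an argument. It is an equality if $u$ is the moved port on the arc leaving $y$. Since $\rho_\star$ has no mass at corners, every other $u$ in its support satisfies $|y-u|\ge r(u)+h/4$. This suffices when $\theta\le(h/4)^p$.

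For $p=1$, both inequalities now extend to all $y$ through $|y-u|\ge|\pi(y)-u|-r(y)$.

For $p>1$, the remaining points $y$ are ports or moved ports, and $r(y)^p\ge h^p\ge\theta$. If $u$ is a site or belongs to another arc, then $|y-u|\ge r(u)$ by Proposition 6. If $u$ is the port or moved port of the same arc, then $r(u)^p+\theta\le2r(y)^p$ for small $\delta$. This proves (8) and (9).

Apply the moves to the coupling built in A.3 for $\kappa_\circ$. The result achieves equality in (9), so
$$T(\mu_x,\rho_\star)=\int r^p\,d\rho_\star+\theta\,\mu_x(\mathcal A)\qquad\text{for all }x.\tag{10}$$

*Step 3: the duality gaps.* Let $R(\mu)=\int r^p\,d\mu$ and
$$G(\mu)=\sum_i\lambda_i\Big[T(\mu,\alpha_i)-\int f_i\,d\mu+\int\phi_i\,d\alpha_i\Big]+\sum_\kappa\lambda_{\rho_\kappa}\Big[T(\mu,\rho_\kappa)+2R(\mu)-R(\rho_\kappa)\Big],$$
where $\kappa$ ranges over the checks and the tests $\kappa_a$ with $a\in S$. The function $G$ does not depend on $\delta$. Each bracket is nonnegative for $\mu$ on $\mathcal X$, by the definition of $f_i$ and by (8).

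Suppose that $\mu$ is supported on $Y$. By the description of the minimizers in Step 1, the four anchor brackets vanish exactly when $\mu$ equals $B$ away from the corners and gives mass one to each pair of adjacent corners. This means that $\mu=\mu_x$ for some $x$. The same description gives
$$T(\mu_x,\alpha_i)=M^th^p\qquad\text{for all }x\text{ and }i.\tag{11}$$
By Proposition 7, the zero set of $G$ among measures on $Y$ is therefore
$$\mathcal Q=\{\mu_x:\ x\text{ passes all checks and all }\kappa_a\text{ with }a\in S\}.$$
By Proposition 5, we have $\mu_c\in\mathcal Q$, and every $\mu_x\in\mathcal Q$ satisfies
$$\mu_x(\mathcal A)=\sum_{v\in I^t}(1-x_v)\ge|S|=\mu_c(\mathcal A),\tag{12}$$
with equality only for $x=c$.

*Step 4: breaking the tie.* Let $\nu=\pi_\#\mu$. The measures other than the anchors have total weight at most $0.004$. Hence (7), (9) and (10) give
$$\Phi(\mu)-\Phi(\mu_c)\ge G(\mu)+\frac{R(\mu)}{20}+\lambda_{\rho_\star}\theta\,\big(\nu(\mathcal A)-\mu_c(\mathcal A)\big).\tag{13}$$

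We use Hoffman's (1952) bound in the following form. If a nonnegative convex piecewise linear function on a polytope vanishes somewhere, it is at least a positive constant times the distance to its zero set. This applies to $G$ on the measures of mass $\mathfrak m$ on $Y$. With (12), it gives $\mu_c(\mathcal A)-\nu(\mathcal A)\le L_1G(\nu)$ for some $L_1$.

The function $G$ is Lipschitz for $W_1$. Moreover, $W_1(\mu,\nu)\le\int r\,d\mu\le h^{1-p}R(\mu)$, because either $p=1$ or $r\ge h$ on $\mathcal X\setminus Y$. So there is $L_2$, independent of $\delta$ and $\mu$, such that
$$\mu_c(\mathcal A)-\nu(\mathcal A)\le L_2\big(G(\mu)+R(\mu)/20\big).$$
Take $\delta$ so small that $\theta L_2<1$. If $\Phi(\mu)\le\Phi(\mu_c)$, then (13) forces $G(\mu)=R(\mu)=0$, so $\mu\in\mathcal Q$. It then forces $\mu(\mathcal A)\le\mu_c(\mathcal A)$. The equality case of (12) gives $\mu=\mu_c$. ∎

## Appendix B. Proofs for Section 2

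### B.1 Proof of Theorem 2

By (2), $\log k/\log q\to m$ as $q\to\infty$. We can therefore choose first $m$ and then $q$ so that
$$\frac{2\log q+p\log(5M^{1/d})}{\log k}\le\frac pd+\frac\varepsilon2,\qquad\frac{\log M}{\log k}\le1+\frac\varepsilon2.\tag{14}$$
Let $t$ be the largest integer with $k^t\le n_0/\log^2n_0$. Then $|\mathcal X_0|\le CM^t\le n_0^{1+\varepsilon}$ for large $n_0$.

The law $P$ draws one of the following measures and divides it by $\mathfrak m$:

- each $\rho_{\kappa_a}$, $a\in I^t$, with probability $1/(4n_0)$;
- the measure of a uniformly chosen check, with total probability $10^{-4}$;
- the measure $\rho_\star$, with probability $10^{-4}$;
- a uniformly chosen anchor, with the remaining probability.

Fix $n\in[n_0,2n_0]$ and let $S$ be the set of indices $a$ that are drawn. Consider the event that $|S|\le\frac34k^t$, that $\rho_\star$ and all checks are drawn, and that each anchor has frequency within $10^{-3}$ of $1/4$.

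The number of draws of the first kind is binomial with mean at most $k^t/2$. By Chernoff bounds, the conditions on $S$, on $\rho_\star$ and on the anchors fail with probability at most $Ce^{-k^t/C}$. There are $J\le Cn_0/\log^2n_0$ checks, and one of them is missed with probability at most $J\exp(-10^{-4}n_0/J)$. So the event has probability at least $1-n^{-2}$ for large $n_0$.

Only finitely many frequency vectors occur for $n\le2n_0$. We can thus choose one $\delta$ for which Proposition 8 applies to all those in the event. The unique empirical barycenter is then $\mu_c/\mathfrak m$.

Compare it with $\mu_0/\mathfrak m$, which comes from the zero codeword. By (11) and Propositions 5 and 7, the two measures have the same cost for the anchors, for the checks, and for $\kappa_a$ with $a\in S$. For each of the at least $k^t/4$ other indices, $\mu_c$ costs at least $(h/2)^p(M/q^2)^t$ more. By (10), it saves at most $\theta k^t$ on $\rho_\star$. Hence
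$$\mathcal E(\hat\mu_n)\ge\frac1{\mathfrak m}\left[\frac{k^t}{16n_0}\Big(\frac h2\Big)^p\Big(\frac M{q^2}\Big)^t-\theta k^t\right].$$
Decrease $\delta$ so that the second term is at most half of the first. We have $\mathfrak m\le CtM^t$, $t\le\log n_0/\log k$ and $k^{t+1}>n_0/\log^2n_0$. With the bound on $h$ and (14), this gives
$$\mathcal E(\hat\mu_n)\ge\frac{\big(q^2(5M^{1/d})^p\big)^{-t}}{C\log^3n_0}\ge\frac{n_0^{-p/d-\varepsilon/2}}{C\log^3n_0}\ge n^{-p/d-\varepsilon}$$
for large $n_0$. ∎

### B.2 Proof of Theorem 1

For each $j\ge j_0$, take the instance of Theorem 2 with $n_0=2^j$ and $\varepsilon=\eta_j$, where $\eta_j\to0$ slowly enough for the theorem to apply. Rescale it into the cube $Q_j=j^{-1}e_1+[0,j^{-3}]^d$, whose diameter we denote by $D_j$. Give its measures mass $w_j$, where $w_j\propto j^{-2}$ and $\sum_jw_j=1$. For large $j_0$, each $Q_j$ is at distance at least $7D_j$ from all the other cubes. Their $3D_j$-neighborhoods $N_j$ are thus disjoint.

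Let $P$ be the law of $\rho=\sum_j\rho^j$, where the $\rho^j$ are drawn independently from these instances. For $p=1$, take $\mathcal X=[0,1]^d$. For $p>1$, let $\mathcal X$ be the union of the rescaled finite sets and the origin, which is compact.

We show that the problem splits over the cubes. Given $\mu\in\mathcal P(\mathcal X)$, let $m_j=\mu(N_j)$ and project $\mu|_{N_j}$ onto $Q_j$. If $m_j>w_j$, multiply the result by $w_j/m_j$. Otherwise, add mass $w_j-m_j$ at a point of $\mathcal X\cap Q_j$. This defines a measure $\mu^j$ of mass $w_j$ on $\mathcal X\cap Q_j$, which does not depend on $\rho$.

Let $\gamma$ be an optimal coupling of $\mu$ and $\rho$. Put $a_j=\gamma(N_j\times Q_j)$ and $b_j=(w_j-a_j)+(m_j-a_j)$. The mass counted by $b_j$ travels a distance at least $3D_j$, and each pair of points is counted for at most two values of $j$. So the cost of $\gamma$ outside $\bigcup_jN_j\times Q_j$ is at least $\frac32\sum_jD_j^pb_j$.

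Now project and rescale $\gamma|_{N_j\times Q_j}$ as above. This does not increase its cost. It leaves at most
$$w_j-a_j+(m_j-w_j)_+\le b_j$$
of the mass of $\mu^j$ and $\rho^j$ unmatched. That mass can be matched inside $Q_j$ at cost at most $D_j^pb_j$. Therefore
$$T(\mu,\rho)\ge\sum_jT(\mu^j,\rho^j)\ge T\Big(\sum_j\mu^j,\rho\Big).$$
The first inequality is strict unless all $b_j$ vanish and the projections move no mass, in which case $\mu=\sum_j\mu^j$.

Every minimizer of $F_n$ or $F$ thus has this form, and the cost is additive on such measures. In particular, the $j$-th part of an empirical barycenter is an empirical barycenter of the $j$-th instance, and the excess risks of the parts add up. For $2^j\le n<2^{j+1}$, Theorem 2 shows that, with probability at least $1-n^{-2}$, every empirical barycenter satisfies
$$\mathcal E(\hat\mu_n)\ge w_j\,j^{-3p}\,n^{-p/d-\eta_j}=n^{-p/d-o(1)}.$$
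The Borel–Cantelli lemma completes the proof. ∎

### B.3 Proof of Proposition 3

For an operator $V$, let $e_j(V)$ be the infimum of the radii for which $2^{j-1}$ balls cover the image of the unit ball. We use two published results.

- (Bronshtein, 1976.) The convex functions on a fixed cube of $\mathbb R^d$ that are bounded and Lipschitz by a fixed constant have metric entropy $O(\eta^{-d/2})$ at scale $\eta$ in the uniform norm.
- (Bourgain et al., 1989.) Let $V$ be a compact operator from a uniformly convex Banach space to a Banach space, and let $0<\alpha\le1$. If $e_j(V^*)=O(j^{-\alpha})$, then $e_j(V)=O(j^{-\alpha})$.

Let $\mathcal F$ be the class of functions on $Q=[-1,2]^d$ of the form $f(y)=\inf_{u\in[0,1]^d}\{|y-u|^p-g(u)\}$ with $f(0)=0$. They are uniformly Lipschitz. By Kantorovich duality,
$$|T(\mu,\rho)-T(\mu',\rho)|\le\|\mu-\mu'\|_{\mathcal F}:=\sup_{f\in\mathcal F}\Big|\int f\,d(\mu-\mu')\Big|.$$

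We bound the entropy of $\mathcal F$ by smoothing the cost, as in Hundrieser, Staudt and Munk (2024). For $0<\sigma\le1$, the function $(|z|^2+\sigma^2)^{p/2}$ is within $\sigma^p$ of $|z|^p$, and its Hessian is at most $2\sigma^{p-2}$ times the identity. So every absolutely convex combination of elements of $\mathcal F$ is within $\sigma^p$ of some $\sigma^{p-2}(\psi-\psi')$, where $\psi,\psi'$ are convex, bounded by $C$ and $C$-Lipschitz. Bronshtein's bound at scale $\sigma^2$ shows that the absolutely convex hull of $\mathcal F$ has entropy $O(\eta^{-d/p})$.

Fix $1<b<2$ and define $V:L^b(Q)\to\ell_\infty(\mathcal F)$ by $Vg=(\int fg)_{f\in\mathcal F}$. Its adjoint maps the unit ball into the closed absolutely convex hull of $\mathcal F$ in $L^{b/(b-1)}(Q)$. Hence $e_j(V^*)=O(j^{-\alpha})$, and so $e_j(V)=O(j^{-\alpha})$.

Convolve $\mu$ with the uniform law on $[0,\eta]^d$, for $\eta\le1$. This moves $\mu$ by at most $C\eta$ in $\|\cdot\|_{\mathcal F}$. The resulting density has $L^b$ norm at most $\eta^{-\zeta}$, where $\zeta=d(1-1/b)$. The class $\{T(\mu,\cdot):\mu\in\mathcal P(\mathcal X)\}$ therefore has entropy $O(\eta^{-(1+\zeta)/\alpha})$ in the uniform norm. This exponent exceeds two, so Dudley's entropy bound gives
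$$\mathbb E\sup_\mu|F_n(\mu)-F(\mu)|=O\big(n^{-\alpha/(1+\zeta)}\big).$$
By the bounded differences inequality and the Borel–Cantelli lemma, almost surely the supremum exceeds its mean by at most $C\sqrt{\log n/n}$ for all large $n$. Finally, $\mathcal E(\hat\mu_n)\le2\sup_\mu|F_n(\mu)-F(\mu)|$. Taking $b$ close to one makes $\zeta$ as small as needed. ∎
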